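\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{{\bf E}}
\def\P{{\bf P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\toP}{\stackrel{\P}{\longrightarrow}}
\newcommand{\toL}{\stackrel{\mathcal{L}}{\Longrightarrow}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}
\title{A short proof of uniform asymptotic normality of sequential
LS-estimates in unstable autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an unstable AR($p$) process observed until the trace of the Fisher
information matrix reaches a given level, Galtchouk and Konev (2008) showed that
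the least squares estimate is asymptotically normal, uniformly on compact subsets
of an explicit parameter set. The paper gives a short elementary proof of this
theorem under the original assumptions. The main tool is a deterministic
inequality, free of the unknown parameter: if no single noise value carries a
noticeable share of the sum of squares, then neither does any single observation.
No martingale limit theorem is quoted. The boundary points of the stability region
to which the theorem applies are also determined.
\end{abstract}

\section{Introduction}

Let the observations follow the AR($p$) equation
\begin{equation}\label{1.1}
x_n=\theta_1x_{n-1}+\ldots+\theta_px_{n-p}+\varepsilon_n,\qquad n\ge1,
\end{equation}
with $x_n=0$ for $n\le0$. The noise variables $\varepsilon_n$ are i.i.d.\ with mean
zero and known variance $\sigma^2\in(0,\infty)$. Put
$X_n=(x_n,\ldots,x_{n-p+1})'$. The least squares estimate (LSE) of
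$\theta=(\theta_1,\ldots,\theta_p)'$ and the observed Fisher information matrix are
\begin{equation}\label{1.2}
\theta(n)=M_n^{-1}\sum_{k=1}^nX_{k-1}x_k,\qquad M_n=\sum_{k=1}^nX_{k-1}X_{k-1}',
\end{equation}
with the convention $M_n^{-1}=0$ for singular $M_n$. The behaviour of $\theta(n)$
is governed by the roots $z_1,\ldots,z_p$ of
\begin{equation}\label{1.3}
\cP(z)=z^p-\theta_1z^{p-1}-\ldots-\theta_p .
\end{equation}
In the stability region $\Lambda_p$, where all $|z_j|<1$, the LSE has a normal limit
law (Anderson (1971)). Roots on the unit circle lead instead to functionals of
Brownian motion; see Chan and Wei (1988).

Lai and Siegmund (1983) found that, for $p=1$, normality is restored uniformly on
$[-1,1]$ if sampling stops when $M_n$ reaches a high level. Galtchouk and Konev
treated the stable AR($p$) model in (2004) and the unstable AR(2) model in (2006).
Their Theorem 2.1 in (2008) deals with the unstable model of any order. Its proof
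uses five lemmas, most of which control events of the form ``for some $n\ge m$''
uniformly in $\theta$ or transfer such bounds to the stopping time. It also needs a
uniform bound on the powers of the companion matrix, a second stopping time with
the resulting remainder terms, and two results of Lai and Siegmund: a uniform
strong law and a uniform central limit theorem for martingales.

In this paper the same theorem is proved without these tools. We factor $\cP$ and
remove its roots one at a time. This bounds the ratio
$\max_{k\le n}x_k^2/\sum_{k\le n}x_k^2$ in terms of the same ratio for the noise, on
every path and for all $\theta$ at once (Lemma \ref{L1}). Such a bound can be applied
directly at the stopping time. What remains is one second moment estimate and one
computation with characteristic functions. Besides basic integration theory, we
use only the strong law of large numbers for i.i.d.\ variables and the three
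textbook facts on convergence in law listed in the Appendix.

Several ideas are borrowed. The identification of the limit of the information
matrix through the Yule--Walker equations is due to Galtchouk and Konev (2008).
Negligibility of a single observation is already a key step in Lai and Siegmund
(1983); for a fixed parameter and general $p$ see Lai and Wei (1983). Inequality
(\ref{3.2}) below is a discrete analogue of an inequality of Sz.-Nagy (1941) between
a function and its derivative. Division by a product of conditional characteristic
functions is a classical device; see Jakubowski (1986). The contribution here is
Lemma \ref{L1}, which we have not met elsewhere, and the short route that it opens.

Section 2 states the theorem and derives it from a property of the stopped
information matrix. That property and the deterministic inequality are proved in
Section 3. The Appendix lists the quoted facts and finds the boundary points that
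satisfy the hypotheses. The limit law of the stopping time, a separate result of
Galtchouk and Konev (2008), is not considered.

\section{Sequential LSE.\\ Uniform convergence to the normal law.}

For a threshold $h>0$ let
\begin{equation}\label{2.1}
\tau(h)=\inf\{n\ge1:\ \tr M_n\ge h\sigma^2\}.
\end{equation}
The sequential LSE is $\theta(\tau(h))$. The hypotheses of Galtchouk and Konev (2008)
are as follows.

\medskip
{\bf Condition 1.} Every root of $\cP$ satisfies $|z_j|\le1$.

{\bf Condition 2.} $\cP$ has no multiple root on the unit circle.

{\bf Condition 3.} With $\kappa_0=1$, the Yule--Walker equations
\begin{equation}\label{2.2}
\kappa_j=\sum_{l=1}^p\theta_l\,\kappa_{|j-l|},\qquad 1\le j\le p-1,
\end{equation}
have exactly one solution $(\kappa_1,\ldots,\kappa_{p-1})$, and the matrix
$L(\theta)=(\kappa_{|j-l|})_{1\le j,l\le p}$ is positive definite. (For $p=1$ there are
no equations and $L(\theta)=1$.)

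\medskip
We write $\tilde\Lambda_p$ for the set of all $\theta$ meeting Conditions 1--3.

\begin{remark}\rm
System (\ref{2.2}) is system (2.3) of Galtchouk and Konev (2008). In that display the
unknown is omitted from one sum by a misprint; it is present in their system (3.11),
which is the form used in their proof.
\end{remark}

\begin{theorem}[Galtchouk and Konev]\label{T}
Let $(\varepsilon_n)$ in (\ref{1.1}) be i.i.d.\ with $\E\varepsilon_1=0$ and
$0<\E\varepsilon_1^2=\sigma^2<\infty$. For every compact $K\subset\tilde\Lambda_p$,
\begin{equation}\label{2.3}
\lim_{h\to\infty}\sup_{\theta\in K}\sup_{t\in\mathbb R^p}
\left|\P_\theta\left(M_{\tau(h)}^{1/2}\bigl(\theta(\tau(h))-\theta\bigr)\le t\right)
-\Phi_p(t/\sigma)\right|=0,
\end{equation}
where $\Phi_p$ is the distribution function of $\mathcal N(0,I_p)$.
\end{theorem}

{\sl Proof.} Dividing $x_n$ and $\varepsilon_n$ by $\sigma$, we may assume that
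$\sigma=1$. If (\ref{2.3}) failed, the supremum over $t$ would stay away from zero along
some sequences
\begin{equation}\label{2.4}
h_m\to\infty,\qquad \theta^{(m)}\in K,\qquad \theta^{(m)}\to\theta^*\in K .
\end{equation}
By P\'olya's theorem it is therefore enough to show that the vector in (\ref{2.3})
converges in law to $\mathcal N(0,I_p)$ along any such sequences. We drive all the
processes by one noise sequence, put
$\cF_n=\sigma(\varepsilon_1,\ldots,\varepsilon_n)$, and drop the index $m$. Thus
$h=h_m$, $\theta=\theta^{(m)}$, $\tau=\tau(h_m)$, and limits are taken as
$m\to\infty$. By Lemma \ref{L2}, $\tau<\infty$ a.s.\ and
\begin{equation}\label{2.5}
\frac1h\max_{k\le\tau}\|X_{k-1}\|^2\toP0,\qquad
\frac{M_\tau}{h}\toP G:=\frac{L(\theta^*)}{p}.
\end{equation}
Let $S_n=\sum_{k=1}^nX_{k-1}\varepsilon_k$. As $G$ is positive definite, with
probability tending to one $M_\tau$ is invertible and
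$$
M_\tau^{1/2}(\theta(\tau)-\theta)=(M_\tau/h)^{-1/2}\,S_\tau/\sqrt h .
$$
By the theorems of Slutsky and L\'evy, it remains to prove that for each
$v\in\mathbb R^p$
\begin{equation}\label{2.6}
\E\exp\bigl(iv'S_\tau/\sqrt h\bigr)\to\exp(-v'Gv/2).
\end{equation}

The characteristic function of $\varepsilon_1$ is $f(s)=1-s^2/2+o(s^2)$. So there is
$\delta>0$ such that, for $|s|\le\delta$,
$$
f(s)=\exp\{-s^2(1+\gamma(s))/2\},\qquad |\gamma(s)|\le1,\qquad
\lim_{s\to0}\gamma(s)=\gamma(0)=0 .
$$
Put
$$
a_k=\frac{v'X_{k-1}}{\sqrt h},\qquad b_k=a_kI_{(k\le\tau,\ |a_k|\le\delta)},\qquad
Z_n=\prod_{k=1}^n\frac{e^{ib_k\varepsilon_k}}{f(b_k)} .
$$
Since $\tr M_{\tau-1}<h$, we have
$\sum_kb_k^2\le\sum_{k<\tau}a_k^2+\delta^2\le\|v\|^2+\delta^2$, and hence
$|Z_n|\le\exp(\|v\|^2+\delta^2)$. Each $b_k$ is $\cF_{k-1}$-measurable, so the $k$th
factor of $Z_n$ has conditional mean one given $\cF_{k-1}$. Thus $\E Z_n=1$ for all
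$n$, and $\E Z_\tau=1$ by bounded convergence.

By (\ref{2.5}), $\max_{k\le\tau}|a_k|\toP0$ and
$\sum_{k\le\tau}a_k^2=v'M_\tau v/h\toP v'Gv$. In particular, with probability tending
to one, $b_k=a_k$ for all $k\le\tau$, and then
$$
Z_\tau=\exp\Bigl\{iv'S_\tau/\sqrt h+\frac12\sum_{k\le\tau}a_k^2\,(1+\gamma(a_k))\Bigr\}.
$$
Therefore $\exp(iv'S_\tau/\sqrt h)-\exp(-v'Gv/2)\,Z_\tau\toP0$. This difference is
bounded by a constant, so taking expectations gives (\ref{2.6}). \eop

\section{Auxiliary propositions.}

For $u\in\mathbb C^n$ let $\|u\|$ be the Euclidean norm, let
$\|u\|_\infty=\max_k|u_k|$, and put $\rho(u)=\|u\|_\infty/\|u\|$ if $u\ne0$. Write
$x_{[n]}=(x_1,\ldots,x_n)$ and
$\varepsilon_{[n]}=(\varepsilon_1,\ldots,\varepsilon_n)$. The first lemma involves no
probability.

\begin{lemma}\label{L1}
Let $\theta$ satisfy Condition 1. Then, whenever $\varepsilon_{[n]}\ne0$,
\begin{equation}\label{3.1}
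\|x_{[n]}\|\ge2^{-p}\|\varepsilon_{[n]}\|,\qquad
\rho(x_{[n]})\le3\,\rho(\varepsilon_{[n]})^{1/3^p}.
\end{equation}
\end{lemma}

{\sl Proof.} Let $Bu=(0,u_1,\ldots,u_{n-1})$ be the backshift on $\mathbb C^n$. Take
$u\ne0$ and $|z|\le1$, and put $w=(I-zB)u$, $u_0=0$. Then $w\ne0$,
$\|w\|\le2\|u\|$ and $|u_k|-|u_{k-1}|\le|w_k|$. By convexity of $s^3$ on $[0,\infty)$,
$$
|u_k|^3-|u_{k-1}|^3\le3|u_k|^2\bigl(|u_k|-|u_{k-1}|\bigr)\le3|u_k|^2\|w\|_\infty .
$$
Summing up to an index at which $|u_k|$ is largest, we get
\begin{equation}\label{3.2}
\|u\|_\infty^3\le3\|u\|^2\|w\|_\infty .
\end{equation}
Hence $\rho(u)^3\le3\|w\|_\infty/\|u\|\le6\rho(w)$. So one factor $I-zB$ gives
$$
\|u\|\ge\|w\|/2,\qquad (\rho(u)/3)^3\le\rho(w)/3 .
$$
Equation (\ref{1.1}) says that
$\varepsilon_{[n]}=(I-z_1B)\cdots(I-z_pB)\,x_{[n]}$. Applying the last two
inequalities $p$ times yields (\ref{3.1}). \eop

\begin{lemma}\label{L2}
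Let $\sigma=1$. Along sequences (\ref{2.4}), with a common noise, $\tau$ is finite
a.s.\ and (\ref{2.5}) holds.
\end{lemma}

{\sl Proof.} By the strong law, $\|\varepsilon_{[n]}\|^2/n\to1$ a.s.\ as $n\to\infty$.
This implies $\varepsilon_n^2/n\to0$, hence $\max_{k\le n}\varepsilon_k^2/n\to0$ and
$\rho(\varepsilon_{[n]})\to0$ a.s. Since $\tr M_{n+1}\ge\|x_{[n]}\|^2$, the first
inequality in (\ref{3.1}) shows that $\tau<\infty$ a.s. For fixed $n$ and a fixed noise
path, $\tr M_n$ is a polynomial in $\theta$ and so is bounded on $K$. Therefore
$\tau\to\infty$ on every path as $m\to\infty$. Put
$$
\mu=\max_{k<\tau}x_k^2,\qquad c_j=\sum_{k<\tau}x_kx_{k-j},\quad 0\le j\le p-1 .
$$
The second inequality in (\ref{3.1}), with $n=\tau-1$, gives
\begin{equation}\label{3.3}
\mu/c_0\to0\quad\mbox{a.s.}
\end{equation}

For $j\le l$ the $(j,l)$ entry of $M_n$ is
$\langle M_n\rangle_{jl}=\sum_{k\le n-j}x_kx_{k-(l-j)}$. If $n=\tau-1$ or $n=\tau$, this
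is the sum $c_{l-j}$ with at most $p$ terms removed. Thus
\begin{equation}\label{3.4}
\bigl|\langle M_n\rangle_{jl}-c_{|j-l|}\bigr|\le p\mu,\qquad
n\in\{\tau-1,\tau\},\quad 1\le j,l\le p,
\end{equation}
and $pc_0-p^2\mu\le\tr M_{\tau-1}<h\le\tr M_\tau\le pc_0$. Together with (\ref{3.3})
this yields
\begin{equation}\label{3.5}
c_0/h\to1/p,\qquad\mu/h\to0\quad\mbox{a.s.}
\end{equation}
As $\|X_{k-1}\|^2\le p\mu$ for $k\le\tau$, the first relation in (\ref{2.5}) follows.

Now multiply equation (\ref{1.1}) for $x_k$ by $x_{k-j}$ and sum over $k<\tau$:
\begin{equation}\label{3.6}
c_j=\sum_{l=1}^p\theta_l\langle M_{\tau-1}\rangle_{jl}+\langle S_{\tau-1}\rangle_j,
\qquad1\le j\le p-1 .
\end{equation}
The event $\{k<\tau\}=\{\tr M_k<h\}$ belongs to $\cF_{k-1}$, so the terms of
$S_{\tau-1}=\sum_{k\ge1}I_{(k<\tau)}X_{k-1}\varepsilon_k$ are orthogonal in $L^2$. By
Fatou's lemma,
$$
\E\|S_{\tau-1}\|^2\le\E\tr M_{\tau-1}\le h ,
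$$
and so $S_{\tau-1}/c_0\toP0$ by (\ref{3.5}). Let $r_j=c_j/c_0$. Then $r_0=1$, and
$|r_j|\le1$ by the Cauchy--Schwarz inequality. Dividing (\ref{3.6}) by $c_0$ and using
(\ref{3.3}), (\ref{3.4}) and $\theta\to\theta^*$, we obtain
$$
r_j-\sum_{l=1}^p\theta_l^*\,r_{|j-l|}\toP0,\qquad1\le j\le p-1 .
$$
At $\theta^*$ the square linear system (\ref{2.2}) has exactly one solution, so its
matrix is invertible. Hence $r_j\toP\kappa_j(\theta^*)$. By (\ref{3.4}) and (\ref{3.5}),
$M_\tau/h\toP L(\theta^*)/p$. \eop

\section{Appendix.}

The proof of Theorem \ref{T} quotes the following facts about random vectors
$\xi_m,\xi$ in $\mathbb R^p$; see van der Vaart (1998), Chapter 2.

\medskip
{\bf P\'olya's theorem.} If $\xi_m\toL\xi$ and $\xi$ has a continuous distribution
function, then $\sup_t|\P(\xi_m\le t)-\P(\xi\le t)|\to0$.

{\bf Slutsky's theorem.} If $\xi_m\toL\xi$ and random matrices $C_m$ converge in
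probability to a constant matrix $C$, then $C_m\xi_m\toL C\xi$.

{\bf L\'evy's theorem.} If $\E e^{iv'\xi_m}\to\E e^{iv'\xi}$ for all
$v\in\mathbb R^p$, then $\xi_m\toL\xi$.

\medskip
We end by finding the boundary points of $\Lambda_p$ that belong to
$\tilde\Lambda_p$. This is not used in the proof above.

\begin{proposition}
A vector $\theta$ for which $\cP$ has a root on the unit circle satisfies Condition 3
if and only if either $p=1$ and $\theta=\pm1$, or $p=2$ and
$\theta=(2\cos\phi,-1)'$ with $0<\phi<\pi$.
\end{proposition}

{\sl Proof.} Let $\cP(e^{i\phi})=0$ with $0\le\phi\le\pi$. Then
$e^{ij\phi}=\sum_l\theta_le^{i(j-l)\phi}$ for every $j$. Taking real parts shows that
$\kappa_j=\cos j\phi$ solves (\ref{2.2}). Under Condition 3 there is no other solution,
so
$$
\langle L(\theta)\rangle_{jl}=\cos j\phi\,\cos l\phi+\sin j\phi\,\sin l\phi .
$$
This matrix has rank at most two, and rank one if $\phi\in\{0,\pi\}$. It is positive
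definite only if $p=1$, or if $p=2$ and the roots are $e^{\pm i\phi}$ with
$0<\phi<\pi$. Conversely, Condition 3 is void for $p=1$. In the second case
(\ref{2.2}) reads $2\kappa_1=2\cos\phi$, and $L(\theta)$ is positive definite because
$|\kappa_1|<1$. \eop

Thus Condition 2, which our proof never uses, follows from Condition 3. Also, for
$p\ge3$ the set $\tilde\Lambda_p$ contains no boundary point of $\Lambda_p$, contrary
to the numerical Example 2.2 of Galtchouk and Konev (2008). This does not affect the
validity of Theorem \ref{T}.

\end{document}
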